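\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Finding core allocations from equal division in polynomial time, with nearly exact individual rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the core of the house allocation model, in which agents have strict ordinal preferences, own equal shares of all objects, and compare lotteries by first-order stochastic dominance. The weak core is nonempty, but the known proofs rest on fixed-point theorems. We give an algorithm that uses only the agents' rankings and runs in time polynomial in the number of agents and in $\log(1/\varepsilon)$. It finds an sd-efficient allocation that treats equals equally, is individually rational up to $\varepsilon$, and is not strongly blocked by any coalition. When each object has one copy, the allocation is not even weakly blocked, a guarantee that cannot be combined with exact individual rationality. If every agent's last choice is some agent's first choice, there is no error and the allocation belongs to the weak core. With one copy of each object and uniformly random rankings, it belongs to the strong core with probability tending to one.
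\end{abstract}

\section{Introduction}\label{section:intro}

This paper asks how to find core allocations when agents own objects jointly. In the housing market of \citet{SS74}, where each agent owns a whole object, the top trading cycle algorithm finds the core from the agents' rankings. \citet{YZ25} extend the core to fractional endowments. They prove that the weak core always contains an allocation satisfying equal treatment of equals (ETE), and they ask whether an algorithm can find one from ordinal information alone. We take up this question for the most studied endowment structure, the house allocation model of \citet{HZ79} and \citet{BM01}, in which everyone owns an equal share of every object. We allow objects to have several copies, as seats in schools do.

The core imposes two requirements. First, each agent's lottery must stochastically dominate her endowment, which is individual rationality (IR). Second, no coalition may be able to use its own endowments to give its members stochastically better lotteries. The weak core excludes strong blocking, in which all members gain. The strong core also excludes weak blocking, in which some members gain and the others keep their lotteries.

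Neither of the two classical mechanisms meets both requirements. \citet{Basteck18} shows that ordinal envy-freeness is incompatible with the weak core from equal division. This rules out the probabilistic serial mechanism and all its extensions. The pseudo-market of \citet{HZ79} is immune to blocking, but it can violate IR, and computing its equilibria for given utilities is PPAD-hard \citep{CCPY22}. \citet{Basteck18} and \citet{YZ25} meet both requirements by using Walrasian equilibria with restricted consumption sets, whose existence comes from fixed-point arguments such as that of \citet{MC92}. \citet{EMZ21} and \citet{BLXZ26} prove related existence theorems for cardinal utilities. To our knowledge, no polynomial-time algorithm has been available, even when a small error in IR is permitted.\footnote{An early version of \citet{Aziz15} announced a core-selecting generalization of top trading cycles for fractional endowments. The current version contains only an impossibility theorem about incentives.}

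We give such an algorithm. For every preference profile, it finds an sd-efficient allocation that satisfies ETE and that no coalition strongly blocks. If each object has one copy, no coalition even weakly blocks it. These guarantees are exact. The only approximation is an error of at most $\varepsilon$ in IR, and the running time is polynomial in $\log(1/\varepsilon)$, so the error can be made exponentially small. Some error is unavoidable if weak blocking is to be excluded, since the strong core can be empty. Moreover, the error can fall only on an agent whose last choice is nobody's first choice. Thus, when every object is someone's first choice, as is natural with many students and few schools, the algorithm finds an exact element of the weak core satisfying ETE. With one copy of each object, it finds an exact element of the strong core at a fraction of profiles that tends to one.

The proof uses a freedom that a cardinal pseudo-market lacks. To rule out ordinal blocking, it matters that agents spend equal amounts, but there is wide latitude in what they buy. We let each agent buy the cheapest bundle that secures IR and spend what is left on her first choice. This demand can be cleared by an ascending auction, except that agents may end up with more than one unit. Our main idea is to charge only for a \emph{scarce} set of objects, defined so that all auction prices exceed the common budget, and to give the other objects away. We show that whenever the free objects do not suffice to restore IR, the obstruction yields a larger scarce set. The process therefore ends quickly. A second stage breaks ties between prices.

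Several tools are borrowed. Expressing IR by a flow network follows \citet{Yilmaz10} and \citet{AS11}. Raising prices until a set of objects becomes tight follows \citet{DPSV08} and the algorithm of \citet{VY21} for two-valued utilities. The second stage uses linear Fisher markets, the trading posts of \citet{ShSh77}, and the rounding theorem of \citet{FT87}. Our results do not cover unequal endowments. We also leave open whether an exact weak core allocation from equal division can be found in polynomial time at every profile.

\section{House allocation from equal division}\label{section:model}

There is a set $I$ of $n$ agents and a set $O$ of $m$ objects. Object $o$ has $q_o\ge1$ copies, where $q_o$ is an integer and $\sum_o q_o=n$. The economy has \textbf{unit supply} if $q_o=1$ for all $o$. Every agent has the endowment $w=q/n$. Agent $i$ has a strict ranking $\succ_i$ of $O$, with first choice $t_i$ and \textbf{upper contour sets} $U_i(o)=\{o'\in O:o'\succ_i o\text{ or }o'=o\}$. For a vector $y$ and a set $Y$ of objects, we write $y(Y)=\sum_{o\in Y}y_o$.

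An \textbf{assignment} is a vector $p_i\in\mathbf R_+^O$ with $p_i(O)=1$. An \textbf{allocation} $p=(p_i)_{i\in I}$ is a list of assignments that sum to $q$. Agent $i$ \textbf{holds} $o$ if $p_{i,o}>0$. We write $p_i\succsim_i^{sd}p_i'$ if $p_i(U_i(o))\ge p_i'(U_i(o))$ for all $o$, and $p_i\succ_i^{sd}p_i'$ if in addition $p_i\ne p_i'$. Equivalently, $p_i\succsim_i^{sd}p_i'$ means that $p_i$ is obtained from $p_i'$ by moving probability to better objects. An allocation $p$ \textbf{dominates} $p'$ if $p_i\succsim_i^{sd}p_i'$ for all $i$. An allocation is \textbf{sd-efficient} if no other allocation dominates it.

An allocation $p$ is \textbf{IR for} $i$ if $p_i\succsim_i^{sd}w$, and \textbf{IR} if this holds for all $i$. It is \textbf{$\varepsilon$-IR} if $p_i(U_i(o))\ge w(U_i(o))-\varepsilon$ for all $i$ and $o$. It satisfies \textbf{ETE} if agents with the same ranking receive the same assignment. To \textbf{symmetrize} an allocation is to give each agent the average assignment of the agents who share her ranking.

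\section{Main result}\label{section:result}

We use the blocking notions and the cores of \citet{YZ25}.

\begin{definition}
A nonempty coalition $S\subseteq I$ \textbf{weakly blocks} $p$ if there are assignments $(p_i')_{i\in S}$ with sum $|S|w$ such that $p_i'\succsim_i^{sd}p_i$ for all $i\in S$ and $p_i'\succ_i^{sd}p_i$ for some $i\in S$. It \textbf{strongly blocks} $p$ if the assignments can be chosen with $p_i'\succ_i^{sd}p_i$ for all $i\in S$.
\end{definition}

\begin{definition}
The \textbf{weak core} is the set of IR allocations that no coalition strongly blocks. The \textbf{strong core} is the set of IR allocations that no coalition weakly blocks.\footnote{A singleton cannot block an IR allocation, so admitting singletons does not change either core. \citet{Basteck18} treats IR as a separate axiom, which is why his strong core from equal division is never empty.}
\end{definition}

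\begin{theorem}\label{thm}
There is a deterministic algorithm that takes an equal-division economy and a number $\varepsilon=2^{-k}$, where $k$ is a positive integer, and returns a rational allocation $p$ in time polynomial in $n$ and $k$. The following statements hold.
\begin{enumerate}
\item The allocation $p$ is sd-efficient and $\varepsilon$-IR, satisfies ETE, and is not strongly blocked by any coalition. Under unit supply, it is not weakly blocked by any coalition.
\item The allocation $p$ is IR for every agent whose last choice is some agent's first choice. If all agents are of this kind, and in particular if every object is someone's first choice, then $p$ belongs to the weak core.
\item Under unit supply, if rankings are drawn independently and uniformly, then $p$ belongs to the strong core with probability tending to one as $n\to\infty$.
\item The strong core can be empty under unit supply. Hence the guarantee against weak blocking in the first statement cannot be combined with exact IR.
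\end{enumerate}
\end{theorem}

The fourth statement is due to \citet{Basteck18}. We include it to explain the role of $\varepsilon$.

For an illustration, let $O=\{a,b,c\}$ and $q=(1,1,2)$. Agent 1 has the ranking $a,b,c$, agents 2 and 3 have $a,c,b$, and agent 4 has $b,c,a$. The first stage of the algorithm prices $a$ alone, finds that $b$ is then overdemanded, and ends with the prices $(8/3,4/3,0)$. The table compares its outcome with the probabilistic serial allocation.
\[
\begin{array}{c|ccc}
\text{Serial}&a&b&c\\\hline
1&1/3&1/3&1/3\\
2,3&1/3&0&2/3\\
4&0&2/3&1/3
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\text{First stage}&a&b&c\\\hline
1&1/4&1/4&1/2\\
2,3&3/8&0&5/8\\
4&0&3/4&1/4
\end{array}
\]
The coalition $\{2,3,4\}$ strongly blocks the left allocation with its assignments on the right. On the right, every agent spends exactly one unit of money.

\section{Proof of Theorem \ref{thm}}\label{section:proof}

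We use Hall's theorem in its fractional form. In a bipartite graph with nonnegative vertex weights, one side can be fully matched without exceeding the weights on the other side if and only if each of its subsets weighs at most as much as its neighborhood. The matching is found by a maximum flow computation.

\subsection{Proof of the fourth statement}

Let agents 1 and 2 have the ranking $a,b,c$, and let agent 3 have $b,a,c$. In an IR allocation nobody holds more than $1/3$ of $c$, so everyone holds exactly $1/3$ of it. One of the first two agents, say agent 1, holds at most $1/2$ of $a$. Then $\{1,3\}$ weakly blocks by giving $(2/3,0,1/3)$ to agent 1 and $(0,2/3,1/3)$ to agent 3.

\subsection{Prices and viable coalitions}

For $Y\subseteq O$, let $L_i(Y)=\{o:U_i(o)\subseteq Y\}$. This is the largest upper contour set of $i$ contained in $Y$, and it is empty if $t_i\notin Y$. Write $p_S=\sum_{i\in S}p_i$. A coalition $S$ is \textbf{viable} at $p$ if
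\begin{equation}\label{eq:viable}
\sum_{i\in S}p_i(L_i(Y))\le |S|\,w(Y)\qquad\text{for all }Y\subseteq O.
\end{equation}
A coalition that weakly blocks $p$ with assignments $p_i'$ is viable, because $p_i(L_i(Y))\le p_i'(L_i(Y))\le p_i'(Y)$.

If an allocation $p'$ dominates $p$, or is close to $p$, then every coalition viable at $p'$ is viable at $p$. Here it suffices that all entries differ by less than $1/(nmD)$, where $D$ is a common denominator of $p$ and $w$, since any violation of \eqref{eq:viable} at $p$ has size at least $1/D$.

A price vector $P\in\mathbf R_+^O$ \textbf{supports} $p$ if $P_{o'}\ge P_o$ whenever some holder of $o$ prefers $o'$ to $o$. It \textbf{strictly supports} $p$ if, in addition, these inequalities are strict whenever $P_o>0$.

\begin{lemma}\label{lem:price}
Let $P$ support $p$, and let $S$ be viable at $p$. Then $P\cdot p_S\le|S|\,P\cdot w$. If $P$ strictly supports $p$ and equality holds, then $p_{S,o}=|S|w_o$ for every $o$ with $P_o>0$.
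\end{lemma}

\begin{proof}
For $\tau>0$, let $Y=\{o:P_o\ge\tau\}$. Since $P$ supports $p$, we have $p_i(Y)=p_i(L_i(Y))$, so $p_S(Y)\le|S|w(Y)$. Integrating over $\tau$ proves the inequality. If $P$ strictly supports $p$, it still supports $p$ after any positive price is slightly raised or lowered. Applying the inequality to both perturbations proves the second assertion.
\end{proof}

\subsection{An auction for a scarce set}

We split each endowment into \textbf{claims}. The claim $(i,o)$ has size $w_o$ and can be served with any objects in $U_i(o)$. It \textbf{lies in} $Y$ if $U_i(o)\subseteq Y$, and it \textbf{meets} $V$ if $U_i(o)\cap V\neq\emptyset$. The claims of $i$ that lie in $Y$ have total size
\[
\pi_i(Y)=w(L_i(Y)).
\]
Those that lie in $Y$ and meet $V$ have total size $\pi_i(Y)-\pi_i(Y\setminus V)$.

\begin{definition}
A set $T\subsetneq O$ is \textbf{scarce} if, for every $X\subseteq T$,
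\begin{equation}\label{eq:scarce}
|\{i:t_i\in X\}|+\sum_{i:\,t_i\notin X}\bigl[\pi_i(T)-\pi_i(T\setminus X)\bigr]\ \ge\ q(X),
\end{equation}
and the inequality is strict whenever $X$ contains a first choice.
\end{definition}

\begin{lemma}\label{lem:auction}
Given a scarce set $T$, one can compute in polynomial time prices $P$, with $P_o>1$ on $T$ and $P_o=0$ elsewhere, and bundles $x_i\in\mathbf R_+^T$ that exhaust the objects in $T$, with the following properties. If $t_i\notin T$, then $x_i=0$. If $t_i\in T$, then $x_i$ costs exactly $1$ and consists of
\begin{itemize}
\item $w_o$ units of cheapest objects in $U_i(o)$, for each claim $(i,o)$ lying in $T$, and
\item an additional amount $s_i\ge0$ of $t_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We sell the objects in rounds at a nondecreasing price $\tau$. Let $Y\subseteq T$ be the set of unsold objects. At each stage, the claims served so far are those that lie in $T$ but not in $Y$. An agent with $t_i\in T\setminus Y$ has spent $1$. An agent with $t_i\in Y$ has paid only for her served claims and has $b_i$ left from a budget of $1$. For $V\subseteq Y$, define
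\[
E_\tau(V)=\sum_{i:\,t_i\in V}\frac{b_i}{\tau}+\sum_{i:\,t_i\notin V}\bigl[\pi_i(Y)-\pi_i(Y\setminus V)\bigr]-q(V).
\]
We maintain the invariant that $E_\tau(V)\ge0$ for all $V\subseteq Y$.

Initially $Y=T$, $b_i=1$, and $\tau=1+n^{-2}$. If $V$ contains no first choice, $E_\tau(V)\ge0$ is \eqref{eq:scarce}. Otherwise $E_1(V)$ is a positive multiple of $1/n$, and $E_1(V)-E_\tau(V)<1/n$. So the invariant holds.

\medskip\noindent\textbf{Claims remain affordable.}
Suppose that $E_\tau(Y)\ge0$ and that $\tau$ is at least every earlier sale price. We show that
\begin{equation}\label{eq:afford}
b_i\ge\tau\pi_i(Y)\qquad\text{whenever }t_i\in Y.
\end{equation}
Let $Q$ equal the sale prices on $T\setminus Y$, $\tau$ on $Y$, and zero elsewhere. The inequality $E_\tau(Y)\ge0$ says that the unspent money is at least $\tau q(Y)$. Hence $Q\cdot q\le n$, that is, $Q\cdot w\le1$. A claim $(i,o)$ is served no later than $o$ is sold, so a served claim has cost at most $Q_ow_o$. For a claim $(i,o)$ lying in $Y$, we have $Q_o=\tau$. Therefore $(1-b_i)+\tau\pi_i(Y)\le Q\cdot w\le1$, which is \eqref{eq:afford}. In particular, $b_i>0$.

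\medskip\noindent\textbf{One round.}
Suppose $Y\ne\emptyset$. Each $E_\tau(V)$ is continuous and nonincreasing in $\tau$, and $E_\tau(Y)$ tends to $-q(Y)$. Raise $\tau$ to the largest value at which the invariant holds, and choose a nonempty $V$ with $E_\tau(V)=0$.

Consider the following orders for objects in $V$. Each claim $(i,o)$ that lies in $Y$ and meets $V$ orders $w_o$ units from $U_i(o)\cap V$. Each agent with $t_i\in V$ also orders $s_i=b_i/\tau-\pi_i(Y)$ units of $t_i$, a nonnegative amount by \eqref{eq:afford}. For $V'\subseteq V$, the orders that accept some object in $V'$ have total size $E_\tau(V')+q(V')\ge q(V')$, with equality for $V'=V$. By Hall's theorem, the objects in $V$ can be distributed so as to fill all orders exactly. We sell them in this way at price $\tau$. Every agent with $t_i\in V$ has now spent $1$.

Replace $Y$ by $Y\setminus V$ and update the amounts $b_i$. For $V'\subseteq Y\setminus V$, substitution shows that the new value of $E_\tau(V')$ is the old value of $E_\tau(V\cup V')-E_\tau(V)$. This is nonnegative, so the invariant is preserved. After at most $m$ rounds, $Y$ is empty. Each claim lying in $T$ is served in the first round in which it meets the set being sold, and hence with cheapest acceptable objects.

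\medskip\noindent\textbf{Running time.}
By Hall's theorem and \eqref{eq:afford}, the invariant holds at a higher price exactly when the orders defined with $V=Y$ are nonnegative and can absorb all of $Y$. These conditions are linear in $1/\tau$ and the flow variables, so the next price is found by linear programming. A set $V$ is found by minimizing $E_\tau$ over the sets that contain a given object, which is a minimum cut problem.

Since the new price is maximal, it solves $E_\tau(V)=0$ for some $V$ containing a first choice. It is thus a sum of amounts $b_i$ divided by a multiple of $1/n$ in $(0,n]$. Each round therefore multiplies the common denominator of all prices and remaining budgets by at most $n^3$, and all numbers have polynomial length.
\end{proof}

\subsection{Choosing the scarce set}\label{section:grow}

Run the auction on a scarce set $T$, and let $Z=O\setminus T$ and $f_i=x_i(T)$. If $t_i\in T$, then $x_i$ contains only objects in $L_i(T)$, and
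\[
\pi_i(T)\le f_i<1.
\]
The last inequality holds because all prices in $T$ exceed the budget.

We try to complete the bundles with the free objects in $Z$. To do so, we give the agents \textbf{residual claims}. An agent with $t_i\notin T$ has one residual claim, of size $1$, which accepts only $t_i$. An agent with $t_i\in T$ has one for each $o\notin L_i(T)$. It accepts the objects in $U_i(o)\cap Z$ and has size
\[
\min\{w_o,\ (w(U_i(o))-f_i)^+\},
\]
where $y^+=\max\{y,0\}$. For $V\subseteq Z$, the total size of the residual claims that accept only objects in $V$, minus the supply of $V$, is
\[
F(V)=|\{i:t_i\in V\}|+\sum_{i:\,t_i\in T}\bigl(\pi_i(T\cup V)-f_i\bigr)^+-q(V).
\]
Note that $F(\emptyset)=F(Z)=0$.

\begin{lemma}\label{lem:grow}
Let $V$ be a nonempty proper subset of $Z$ that maximizes $F$. Suppose that (a) no proper subset of $V$ maximizes $F$, or that (b) all first choices belong to $T$. Then $W=T\cup V$ is scarce.
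\end{lemma}

\begin{proof}
Fix $X\subseteq W$. Let $r_i$ be the total size of the residual claims of $i$ that accept only objects in $V$ and accept some object in $X$. Then
\[
\sum_ir_i=F(V)-F(V\setminus X)+q(X\cap V)\ge q(X\cap V).
\]
Since the auction exhausts $T$, it follows that
\begin{equation}\label{eq:cover}
\sum_i\bigl[x_i(X\cap T)+r_i\bigr]\ge q(X).
\end{equation}
Under (a), this inequality is strict if $X\cap V\ne\emptyset$. We show that each agent's term in \eqref{eq:cover} is at most her term in \eqref{eq:scarce}, written for $W$ in place of $T$.
\begin{itemize}
\item Suppose $t_i\notin T$. Then $x_i=0$, and $r_i$ equals $1$ if $t_i\in X$ and $0$ otherwise.
\item Suppose $t_i\in T\cap X$. Her term in \eqref{eq:cover} is at most $\max\{f_i,\pi_i(W)\}$. This is strictly less than $1$, because $W\ne O$.
\item Suppose $t_i\in T\setminus X$. Then $x_i(X\cap T)$ is at most the total size of her claims that lie in $T$ and meet $X$. Also, $r_i$ is at most the total size of her claims that lie in $W$, do not lie in $T$, and meet $X$. The sum is at most $\pi_i(W)-\pi_i(W\setminus X)$.
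\end{itemize}
This proves \eqref{eq:scarce} for $W$. If $X\cap T$ contains a first choice, the second case makes the inequality strict. If $X\cap V$ contains one, then (b) fails, so (a) holds and \eqref{eq:cover} is strict.
\end{proof}

\noindent\textbf{The first stage.}
Start with $T=\emptyset$, which is scarce, and repeat the following. Run the auction on $T$ and compute $F$.
\begin{enumerate}
\item If $\max F>0$, add to $T$ an inclusion-minimal maximizer of $F$.
\item If $\max F=0$, all first choices belong to $T$, and $F(V)=0$ for some nonempty $V\subsetneq Z$, add $V$ to $T$.
\item Otherwise stop.
\end{enumerate}
By Lemma \ref{lem:grow}, $T$ remains scarce, so the process stops after at most $m$ auctions. Maximizing $F$, possibly with prescribed objects included or excluded, is a minimum cut problem. Each auction starts afresh, so the first stage takes polynomial time.

When the process stops, $F\le0$ and $F(Z)=0$. By Hall's theorem, the objects in $Z$ can be used to serve all residual claims exactly. This extends $x$ to an allocation, which $P$ supports by Lemma \ref{lem:auction}. The allocation is IR. Indeed, an agent with $t_i\notin T$ receives her first choice with certainty. For any other agent, the served claims give $x_i(U_i(o))\ge w(U_i(o))+s_i$ for $o\in L_i(T)$, and the residual claims give $x_i(U_i(o))\ge f_i+(w(U_i(o))-f_i)^+$ for $o\notin L_i(T)$. We distinguish two endings.

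\medskip\noindent\textbf{Ending A: some first choice is free.}
We symmetrize $x$. Each agent either spends $1$ or receives her first choice with certainty and spends nothing. Some agent is of the second kind, so $P\cdot w<1$.

\medskip\noindent\textbf{Ending B: all first choices belong to $T$.}
Every agent spends $1$, so $P\cdot w=1$. Subtracting the cost of the claims of $i$ gives
\begin{equation}\label{eq:savings}
P_{t_i}s_i=\sum_{o\in O}w_o\Bigl(P_o-\min_{o'\in U_i(o)}P_{o'}\Bigr).
\end{equation}
Call $i$ \textbf{aligned} if $s_i=0$. By \eqref{eq:savings}, this depends only on her ranking, and an aligned agent ranks all of $T$ above all of $Z$. In particular, her last choice is nobody's first choice.

In this ending $F(V)\le-1/D$ for every nonempty $V\subsetneq Z$, where $D$ is a common denominator of $w$ and the numbers $f_i$. Put $\gamma=1/(nD)$. For $o\notin L_i(T)$, resize the residual claims so that those of $i$ up to and including $o$ have total size
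\[
\bigl(\min\{1,w(U_i(o))+\gamma\}-f_i\bigr)^+.
\]
This raises $F(V)$ by at most $n\gamma$ and leaves $F(\emptyset)$ and $F(Z)$ unchanged. So these claims can also be served. We complete $x$ in this way instead, and symmetrize it. Let $\ell_i=\varepsilon$ if $i$ is aligned and $\ell_i=0$ otherwise. Then $p=x$ satisfies
\begin{equation}\label{eq:strict}
p_i(U)>w(U)-\ell_i\qquad\text{for all $i$ and all upper contour sets $U\ne O$ of $i$}.
\end{equation}
Moreover, $P$ supports $x$, and $P\cdot x_i=1$ and $x_i(Z)>0$ for all $i$.

\subsection{Breaking ties between prices}

In Ending B, a coalition might still gain by exchanging objects of equal price. The second stage removes this possibility.

\begin{lemma}\label{lem:ties}
In Ending B, one can compute in time polynomial in $n$ and $k$ an allocation that satisfies ETE and \eqref{eq:strict} and is not weakly blocked by any coalition.
\end{lemma}

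\begin{proof}
Call a pair $(p,T)$, consisting of an allocation and a set of objects, \textbf{good} if
\begin{enumerate}
\item[(G1)] $p$ satisfies ETE and \eqref{eq:strict};
\item[(G2)] $p_i(T)>0$ for all $i$, and some price vector that is positive exactly on $T$ strictly supports $p$;
\item[(G3)] no object is held both by an agent with $p_i(T)=1$ and by an agent with $p_i(T)<1$;
\item[(G4)] every coalition $S$ viable at $p$ satisfies $p_{S,o}=|S|w_o$ for all $o\in T$.
\end{enumerate}
It suffices to find a good pair $(p,O)$. Indeed, suppose that $S$ weakly blocks such a $p$ with assignments $p_i'$. By (G4), $p_S'=|S|w=p_S$. At the prices in (G2), moving probability from a held object to a better one strictly raises the cost. So $p_S'$ costs more than $p_S$, a contradiction.

We construct a good pair for the final set $T$ of the first stage, and then add the other objects one at a time. The perturbations below have a small parameter $\eta>0$, whose size is specified in Step 5.

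\medskip\noindent\textbf{Step 1: a first good pair.}
Form a linear Fisher market with the objects in $T$ and their supplies $q_o$. It has a buyer $(i,o)$ for every $o\in T$ that $i$ holds in $x$. This buyer has budget $P_ox_{i,o}$. Her utilities on $U_i(o)$, which is a subset of $T$, are equally spaced numbers in $[1,1+\eta]$ that strictly represent $\succ_i$. Her other utilities are zero.

Every object is valued by some buyer. Such a market has rational positive prices $P'$ at which all objects are sold and each buyer spends her whole budget on objects that maximize utility per unit of money. The prices and purchases can be computed exactly in polynomial time \citep{DPSV08}. Set $P'=0$ outside $T$.

We claim that $P_o'\le(1+\eta)^mP_o$ for all $o\in T$. Suppose not. Then for some $j\in\{0,\dots,m-1\}$, the interval $((1+\eta)^j,(1+\eta)^{j+1}]$ contains none of the ratios $P_o'/P_o$, and the set $R$ of objects whose ratio lies above it is nonempty. If buyer $(i,o)$ buys $o'$, then $P_{o'}'\le(1+\eta)P_o'$ by optimality, and $P_{o'}\ge P_o$ because $P$ supports $x$. So $o'\in R$ implies $o\in R$. Hence $\sum_{o\in R}P_o'q_o\le\sum_{o\in R}P_oq_o$. This is impossible, since all ratios in $R$ exceed $1$.

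Buyer $(i,o)$ therefore pays at most $(1+\eta)^{m+1}P_o$ per unit. She receives at least $(1-\kappa)x_{i,o}$ units from $U_i(o)$, where $\kappa=(m+1)\eta$. Replace each agent's holdings in $T$ by the purchases of her buyers. Her amount of any upper contour set falls by at most $\kappa$. In particular, her total falls by at most $\kappa$, so nobody's total rises by more than $n\kappa$.

Restore all totals to $1$ by transferring objects outside $T$, which everyone holds, and symmetrize. Call the result $p$. For small $\eta$, (G1) holds and $0<p_i(T)<1$ for all $i$, which gives (G3). A buyer strictly prefers every object ranked above one that she buys, so that object must be strictly more expensive. Thus $P'$ strictly supports $p$, which gives (G2). Finally, $P'\cdot p_i=1=P'\cdot w$ for all $i$, so Lemma \ref{lem:price} gives (G4).

\medskip\noindent\textbf{Step 2: choosing the next object.}
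Let $(p,T)$ be good, with $Z=O\setminus T\ne\emptyset$. Suppose that every $o\in Z$ has a holder whose best object in $Z$ is not $o$. Let each $o$ point to the best object in $Z$ of one such holder, and trade as much as possible along a cycle. This reduces to zero some entry $p_{i,o}$ for which $o\in Z$ is not the best object of $i$ in $Z$. Such entries never increase. So after at most $nm$ trades, there is an object $v\in Z$ whose holders all rank it first in $Z$.

Symmetrize the allocation. It dominates the previous one and agrees with it on $T$, so the pair is still good. Let $H$ be the set of holders of $v$, and let $Z'=Z\setminus\{v\}$.

\medskip\noindent\textbf{Step 3: charging for $v$.}
We describe an operation to be used in Step 4. By (G2) and a topological sort, we find prices $P$ that strictly support $p$, take values in $\{1,\dots,m\}$ on $T$, and vanish on $Z$. Each agent pays a fee $\eta p_{i,v}$ by reducing all her expenditures proportionally. That is, with $\theta_i=\eta p_{i,v}/(P\cdot p_i)$, we define for $o\in T$
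\[
P_o'=\frac{P_o}{q_o}\sum_i(1-\theta_i)p_{i,o},\qquad
p_{i,o}'=\frac{(1-\theta_i)P_op_{i,o}}{P_o'},
\]
and we set $P'=0$ on $Z$. The objects in $T$ are still exhausted and have the same holders. Suppose that $p'$ is completed on $Z$ to an allocation close to $p$. For small $\eta$, $P'$ strictly supports $p'$. We claim that every coalition $S$ viable at $p'$ satisfies
\begin{equation}\label{eq:balance}
p_S'=|S|w\ \text{ on }T,\qquad\text{and}\qquad p_S=|S|w\ \text{ on }T\cup\{v\}.
\end{equation}

To see this, note that $P'\cdot p_i'=P\cdot p_i-\eta p_{i,v}$. Averaging over all agents gives $P'\cdot w=P\cdot w-\eta w_v$. The coalition $S$ is viable at $p$, so $p_S=|S|w$ on $T$ by (G4). Consequently,
\[
P'\cdot(p_S'-|S|w)=\eta\,(|S|w_v-p_{S,v}).
\]
The left side is nonpositive by Lemma \ref{lem:price}. For $Y=T\cup\{v\}$, (G2) and the choice of $v$ give $p_i(L_i(Y))=p_i(Y)$ for all $i$. So \eqref{eq:viable} shows that the right side is nonnegative. Both sides vanish, and the second part of Lemma \ref{lem:price} completes the proof of \eqref{eq:balance}.

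\medskip\noindent\textbf{Step 4: adding $v$ to $T$.}
Call an agent \emph{open} if $p_i(T)<1$. All members of $H$ are open. By (G3), charging for $v$ does not affect the agents who are not open. We symmetrize after each transfer below. All changes are small, so (G1) is preserved. There are three cases.

\smallskip\emph{Case 1: every member of $H$ holds an object in $Z'$.}
Then every open agent does. Charge for $v$, leave the holdings of $v$ unchanged, and restore all totals to $1$ by small transfers of objects in $Z'$ among the open agents. The pair $(p',T\cup\{v\})$ is good. For (G2), give $v$ a positive price below all prices $P_o'$ with $o\in T$. Condition (G3) holds because every open agent still holds an object in $Z'$. Condition (G4) follows from \eqref{eq:balance} and $p_{S,v}'=p_{S,v}$.

\smallskip\emph{Case 2: some but not all members of $H$ hold an object in $Z'$.}
Each member who holds none trades an amount $\eta$ of $v$ for objects in $Z'$ with a member who holds some. Holdings in $T$ do not change, so the pair remains good, and we are in Case 1.

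\smallskip\emph{Case 3: no member of $H$ holds an object in $Z'$.}
Charge for $v$. For $i\notin H$ and $o\in T$, we have $p_{i,o}'\ge p_{i,o}$, with strict inequality exactly when $o$ is held both by $i$ and by a member of $H$. Let $\sigma\ge0$ be the sum of these gains. For $i\in H$, let $z_i=1-p_i'(T)$. These numbers are positive for small $\eta$ and sum to $q_v+\sigma$. Give each $i\in H$ the amount $z_iq_v/(q_v+\sigma)$ of $v$.

Suppose $\sigma>0$. The agents who gained are open and outside $H$, so they hold objects in $Z'$. Each gives up an amount of these objects equal to her gain. The released objects complete the assignments of $H$, and every member receives a positive amount. The holders of the objects in $T$ and the open agents are the same as before. By \eqref{eq:balance}, the pair $(p',T)$ is good, and it falls under Case 1.

Suppose $\sigma=0$. The agents outside $H$ keep their assignments, and $p'$ is already an allocation. Let $K\subseteq T\cup\{v\}$ be the set of objects held by members of $H$. Nobody else holds these objects, so $(p',T\cup\{v\})$ satisfies (G3), and (G2) holds as in Case 1. For $S$ viable at $p'$, \eqref{eq:balance} gives
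\[
p_S'(K)=|S\cap H|=p_S(K)=|S|w(K).
\]
Since $p_S'=|S|w$ on $K\setminus\{v\}$, we obtain $p_{S,v}'=|S|w_v$. So (G4) holds and $(p',T\cup\{v\})$ is good.

\medskip\noindent\textbf{Step 5: running time.}
Before any perturbation, let $D$ be a common denominator of $w$ and the current allocation. Every strict inequality that must be preserved has slack at least $\varepsilon/D$. In Step 1, the relevant losses are at most $(n+1)\kappa$. In Steps 3 and 4, we have $\theta_i\le\eta D$, so all entries and prices change by at most $\eta D$ times a polynomial in $n$. Hence we may take $\eta=(\varepsilon/(nD))^c$ for an absolute constant $c$. Adding one object requires at most two perturbations, so it takes time polynomial in $n$, $k$, and the encoding length of the current allocation.

To keep that length bounded over up to $m$ additions, we use Theorem 3.3 of \citet{FT87}. Given $a\in\mathbf Q^d$ and a positive integer $N$, it finds in polynomial time an integer vector $\bar a$ such that $\|\bar a\|_\infty\le2^{4d^3}N^{d(d+2)}$ and such that $b\cdot\bar a$ has the same sign (positive, zero, or negative) as $b\cdot a$ for every integer vector $b$ with $\|b\|_1\le N-1$.

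Take $a=(p,1)$ and $N=4n^32^k$. Whether $p$ is an allocation, which entries are positive, which coalitions are viable, and whether (G1)--(G4) hold are all determined by the signs of such forms $b\cdot(p,1)$. To check this, multiply \eqref{eq:viable} and the equations in (G4) by $n$, and multiply \eqref{eq:strict} by $n2^k$. The last coordinate of $\bar a$ is positive, and dividing by it gives another good pair with the same set $T$. Its encoding length is bounded by a fixed polynomial in $n$ and $k$. We make this replacement after every addition, and so reach a good pair $(p,O)$ in polynomial time.
\end{proof}

\subsection{Proof of the first and second statements}

Run the first stage. In Ending B, return the allocation $p$ of Lemma \ref{lem:ties}. It satisfies ETE, and no coalition weakly blocks it. Taking the coalition $I$ shows that it is sd-efficient. By \eqref{eq:strict}, it is $\varepsilon$-IR, and it is IR for every agent who is not aligned. An agent whose last choice is someone's first choice is not aligned.

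In Ending A, use linear programming to maximize $\sum_i\sum_op_i(U_i(o))$ over the allocations that dominate $x$ and satisfy ETE. Return a maximizer $p$. It is IR. It is also sd-efficient, since symmetrizing another allocation that dominates $p$ would give a larger objective value.

Suppose that $S$ weakly blocks this $p$. Then $S$ is viable at $p$, and hence at $x$. By Lemma \ref{lem:price}, $P\cdot x_S\le|S|\,P\cdot w<|S|$. So some $i\in S$ spends nothing, and she receives her first choice with certainty in both $x$ and $p$. She cannot be made better off, so $S$ does not strongly block $p$. Under unit supply, $S$ must give her a whole unit of $t_i$ while owning only $|S|/n$ of it. Then $S=I$, which contradicts sd-efficiency. This proves both statements.

\subsection{Proof of the third statement}

Under unit supply, we have shown that $p$ belongs to the strong core unless the first stage has Ending B and some agent is aligned. We define two events, each with probability tending to one, that together exclude this for large $n$. Let $h=\lceil\sqrt n\rceil$.

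The first event is that the last $h$ objects of every agent include someone's first choice. It fails with probability at most $n(1-h/n)^{n-1}$, which tends to zero.

For $z\in O$, let $M_z$ be the number of objects $a\ne z$ for which at least eight agents rank $a$ first and rank $z$ among their first $\lfloor n/2\rfloor$ objects. For fixed $a$ and $z$, the number of such agents converges in distribution to a Poisson variable with mean $1/2$. So there is a constant $\delta>0$ such that $\mathbf E[M_z]\ge2\delta n$ for large $n$. Changing one ranking changes $M_z$ by at most $1$. The bounded differences inequality \citep{McD89} therefore gives $\Pr[M_z<\delta n]\le e^{-2\delta^2n}$. The second event is that $M_z\ge\delta n$ for all $z$.

Suppose that both events occur, the first stage has Ending B, and some agent is aligned. She ranks the objects in $Z$ last, and none of them is a first choice, so $|Z|<h$. Fix $z\in Z$. For large $n$, an agent who ranks $z$ among her first $\lfloor n/2\rfloor$ objects ranks at least $n/2-h\ge n/4$ objects of $T$ below $z$. By \eqref{eq:savings}, she spends at least $1/4$ on her first choice. Every object counted by $M_z$ therefore has price at least $2$. All prices in $T$ exceed $1$ and they sum to $n$, so
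\[
\delta n\le M_z\le\sum_{o\in T}(P_o-1)=|Z|<h.
\]
This is impossible for large $n$, which completes the proof of Theorem \ref{thm}.

\end{document}
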